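\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, urlcolor=blue, linkcolor=blue, citecolor=magenta]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\MC}{\mathcal{C}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\PMDj}{P_{\mathcal{D}_j}}
\newcommand{\Qjp}{{Q_j}_{\sharp}}
\newcommand{\Dkl}{\mathrm{D_{KL}}}
\newcommand{\barP}{\bar{P}}
\newcommand{\hatP}{\hat{P}}

\begin{document}

\title{A short proof of convergence for iterative proportional fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterative proportional fitting procedure (IPFP) reweights a reference distribution to match, one at a time, finitely many prescribed pushforward distributions. Shi and Estep proved that the iterates converge to the information projection under three hypotheses: some feasible distribution has finite relative entropy, the reweighting factors are uniformly bounded, and their accumulated logarithms are uniformly integrable. We give a short elementary proof that needs only the first hypothesis. The idea is to integrate the log-weights against the pointwise minimum of the densities produced in one cycle. This shows directly that the square roots of the densities form a Cauchy sequence in $L^2$.
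\end{abstract}

\section{Introduction}

The iterative proportional fitting procedure (IPFP) was used by Deming and Stephan \cite{deming} to adjust a frequency table to known margins. In entropic optimal transport it is called the Sinkhorn algorithm. Shi and Estep \cite{shi} use it to calibrate computer models: given maps $Q_j:\Lambda\to\MD_j$ and data distributions $\PMDj$, $j=1,\dots,t$, one looks for a parameter distribution that reproduces all the data and is as close as possible to a reference $P_0$. The problem is
\begin{equation}\label{eq: problem}
\min_{P\in\MC}\Dkl(P\Vert P_0),\qquad
\MC=\bigcap_{j=1}^t\MC_j,\qquad
\MC_j=\{P\in\mathcal P(\Lambda):\Qjp P=\PMDj\}.
\end{equation}
A minimizer with finite value is called the I-projection of $P_0$ onto $\MC$. IPFP enforces the $t$ constraints in cyclic order, multiplying the current distribution at step $j$ of cycle $i$ by a factor $w_{i,j}(Q_j)$.

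The main theorem of \cite[Theorem 2.2]{shi} states that the iterates converge to the I-projection, in Kullback--Leibler (KL) divergence and in total variation, under the following conditions.
\begin{enumerate}
\item[(A)] The value of \eqref{eq: problem} is finite.
\item[(B)] For each $j$, the factors $\{w_{i,j}\}_{i}$ are uniformly bounded $\PMDj$-a.e.
\item[(U)] For each $j$, the sums $\{\sum_{i\le n}\ln w_{i,j}\}_{n}$ are uniformly integrable in $L^1(\PMDj)$.
\end{enumerate}
This paper gives a simpler proof of that theorem, in which (B) and (U) play no role.

\textbf{Related convergence results.}
Csisz\'ar \cite{csiszar} proved convergence on finite spaces, and R\"uschendorf \cite{ruschendorf} treated two marginals on general spaces under further conditions. The proof in \cite{shi} follows R\"uschendorf's strategy. It uses (B) and (U) to compute the limit of the entropies of the iterates. It then applies the de la Vall\'ee-Poussin and Dunford--Pettis theorems to extract a weak limit, and identifies this limit by weak lower semicontinuity and Csisz\'ar's existence and uniqueness theorem. Jiang et al.\ \cite{jiang}, in the corrected version of their paper, also argue by weak compactness and assume an asymptotic entropy-consistency condition on the iterates. Bhattacharya \cite{bhattacharya} studies a modified iteration for convex constraint sets.

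\textbf{Relation to the Sinkhorn algorithm.}
Here the $Q_j$ are coordinate maps, and $P_0$ has density proportional to $e^{-c}$ with respect to the product of the marginals. Di Marino and Gerolin \cite{dimarino} treat bounded costs $c$ and any number of marginals. For two marginals, Nutz and Wiesel \cite{nutz} treat continuous nonnegative costs with an exponential moment. Brannan and Gerolin \cite{brannan} recently treated integrable costs with an integrable separable lower bound. We know of no earlier proof of convergence on general spaces under (A) alone, even for two marginals.

\textbf{Origin of the ideas.}
Lemma~\ref{lem: py} below is the standard Pythagorean law \cite{csiszar,ruschendorf,shi}; we include its proof. Obtaining an I-projection as the limit of a Cauchy sequence goes back to \cite{csiszar}. Two further ideas come from projection methods in Hilbert space. Sakai \cite{sakai} bounds the distance between two iterates by the sum of the squared steps between them. Both he and Boyle and Dykstra \cite{boyle} work at well-chosen cycles in which the iterates move very little. The ingredient that we believe to be new is the use of the pointwise minimum in Lemma~\ref{lem: key}.

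\textbf{Summary.}
The paper makes two contributions.
\begin{itemize}
\item It proves the convergence theorem of \cite{shi} from two scalar inequalities, the completeness of $L^2$ and Fatou's lemma. No weak compactness or duality is used, and the existence and uniqueness of the I-projection come out of the same argument.
\item It removes (B) and (U). The remaining condition (A) cannot be weakened, since without it there is no I-projection.
\end{itemize}

Subsection~\ref{subsec: pre} fixes notation. Section~\ref{sec: main} states two lemmas and the theorem, Section~\ref{sec: app} gives two applications, and Section~\ref{sec: con} lists some remaining questions. The proofs are collected in Section~\ref{sec: proofs}.

\subsection{Preliminary}\label{subsec: pre}

Throughout, $\Lambda$ and $\MD_j$ are arbitrary measurable spaces, the maps $Q_j$ are measurable, and $P_0$ and $\PMDj$ are probability measures. We write $\mathcal P(\Lambda)$ for the probability measures on $\Lambda$, and $\Qjp P=P\circ Q_j^{-1}$. Densities and the norms $\Vert\cdot\Vert_1$, $\Vert\cdot\Vert_2$ are taken with respect to $P_0$. As usual, $\Dkl(P\Vert P')=\int\ln\frac{dP}{dP'}\,dP$ if $P\ll P'$, and $\Dkl(P\Vert P')=+\infty$ otherwise. The negative part of this integrand is always $P$-integrable. We use the convention $0\cdot(\pm\infty)=0$.

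For $x,y\ge0$ let
\[
\phi(x,y)=x\ln\frac xy-x+y,
\]
with $\phi(0,y)=y$, and $\phi(x,0)=+\infty$ for $x>0$. This function is lower semicontinuous in $x$. The bound $\ln s\le s-1$ at $s=\sqrt{y/x}$ gives
\begin{equation}\label{eq: phi}
\phi(x,y)\ge(\sqrt x-\sqrt y)^2 .
\end{equation}
Hence, if $P$ and $P'$ are probability measures with densities $W$ and $W'$,
\begin{equation}\label{eq: hellinger}
\Dkl(P\Vert P')=\int\phi(W,W')\,dP_0\ge\Vert\sqrt W-\sqrt{W'}\Vert_2^2 .
\end{equation}
The total variation distance is $\Vert P-P'\Vert_{TV}=\Vert W-W'\Vert_1$. By the Cauchy--Schwarz inequality, any nonnegative functions $W,W'$ with integrals at most one satisfy
\begin{equation}\label{eq: tv}
\Vert W-W'\Vert_1\le2\Vert\sqrt W-\sqrt{W'}\Vert_2 .
\end{equation}

\section{The convergence of IPFP}\label{sec: main}

Starting from $P_{1,0}=P_0$, the procedure is defined for $i\ge1$ and $1\le j\le t$ by
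\begin{equation}\label{eq: ipfp}
w_{i,j}=\frac{d\PMDj}{d(\Qjp P_{i,j-1})},\qquad
dP_{i,j}=w_{i,j}(Q_j)\,dP_{i,j-1},\qquad
P_{i+1,0}=P_{i,t}.
\end{equation}
We choose versions of $w_{i,j}$ with values in $[0,\infty)$ and set $\ell_{i,j}=\ln w_{i,j}(Q_j)$. The density $W_{n,j}$ of $P_{n,j}$ is the product of all factors up to step $(n,j)$. For the state after $m\ge0$ full cycles we write $P_m=P_{m+1,0}$ and $W_m=W_{m+1,0}$. Finally, let
\[
d_{i,j}=\Dkl(P_{i,j}\Vert P_{i,j-1}),\qquad
\delta_i=\sum_{j=1}^t d_{i,j},\qquad
\tau_m=\sum_{i>m}\delta_i .
\]
These are the entropy increments of one step, of one cycle, and of all cycles after the $m$-th. Our only hypothesis is (A).

\begin{assumption}\label{assp: exist}
Some $\barP\in\MC$ satisfies $\Dkl(\barP\Vert P_0)<\infty$.
\end{assumption}

The first lemma is proved in Subsection~\ref{proof: py}.

\begin{lemma}[Pythagorean law]\label{lem: py}
Under Assumption~\ref{assp: exist}, the recursion \eqref{eq: ipfp} is well defined and $P_{i,j}\in\MC_j$. For every $P\in\MC_j$, the function $\ell_{i,j}$ is $P$-integrable and
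\begin{equation}\label{eq: moments}
\int\ell_{i,j}\,dP=d_{i,j},\qquad\int e^{-\ell_{i,j}}\,dP\le1 .
\end{equation}
For every $\barP\in\MC$ with $\Dkl(\barP\Vert P_0)<\infty$,
\begin{equation}\label{eq: py}
\Dkl(\barP\Vert P_0)=\Dkl(\barP\Vert P_{n,j})+\sum_{i<n}\delta_i+\sum_{k\le j}d_{n,k}.
\end{equation}
In particular, $\tau_0\le\Dkl(\barP\Vert P_0)<\infty$.
\end{lemma}

We want to compare $W_n$ with an earlier density $W_m$, and $\ln(W_n/W_m)$ is a sum of log-weights $\ell_{i,j}$. By \eqref{eq: moments}, we know the mean of $\ell_{i,j}$ under every member of $\MC_j$. The difficulty is that no iterate need belong to all the $\MC_j$ at once. We therefore integrate against
\[
V_n=\min_{1\le j\le t}W_{n,j},
\]
which lies \emph{below} the density of a member of each $\MC_j$. Removing mass can increase the integral of $\ell_{i,j}$ only where $\ell_{i,j}$ is negative, and there the second half of \eqref{eq: moments} controls it. So no bound on the large values of the weights is needed. The resulting estimate is proved in Subsection~\ref{proof: key}.

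\begin{lemma}\label{lem: key}
Under Assumption~\ref{assp: exist}, for $0\le m<n$ and $1\le j\le t$,
\begin{align}
\Vert\sqrt{W_{n,j}}-\sqrt{V_n}\Vert_2^2&\le t\delta_n,\label{eq: close}\\
\int\phi(V_n,W_m)\,dP_0&\le2\tau_m+2t^2n\delta_n+2\sqrt{t\delta_n}.\label{eq: key}
\end{align}
\end{lemma}

Since $\sum_n\delta_n<\infty$, the last two terms of \eqref{eq: key} tend to zero along a subsequence. This leads to the theorem, which is proved in Subsection~\ref{proof: converge}.

\begin{theorem}\label{thm: converge}
Under Assumption~\ref{assp: exist}, $P_0$ has a unique I-projection $P^*$ onto $\MC$. For every $j$, as $n\to\infty$,
\begin{enumerate}
\item $\Dkl(P^*\Vert P_{n,j})\to0$;
\item $\Vert P_{n,j}-P^*\Vert_{TV}\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm: converge} contains \cite[Theorem 2.2]{shi}, and it is strictly stronger, because (U) can fail even on three points. Let $P_0$ be uniform on $\Lambda=\{(1,1),(1,2),(2,2)\}$, let $Q_1,Q_2$ be the coordinates, and let both targets be uniform on $\{1,2\}$. The only member of $\MC$ is uniform on the diagonal, so (A) holds and $W_n(1,2)\to0$. Hence $\sum_{i\le n}\ln w_{i,1}(1)+\sum_{i\le n}\ln w_{i,2}(2)\to-\infty$, which rules out (U).
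\end{remark}

\section{Applications}\label{sec: app}

\subsection{Model calibration}
Suppose the data distributions are generated by a parameter distribution $P_\Lambda$, so that $\PMDj=\Qjp P_\Lambda$. Then IPFP converges whenever $\Dkl(P_\Lambda\Vert P_0)<\infty$, for any measurable models $Q_j$. The weak dependence condition of \cite[Proposition 2.2]{shi} is not needed for this. For example, a finite mixture of nondegenerate Gaussians has finite divergence from any nondegenerate Gaussian. So the exact iteration \eqref{eq: ipfp} converges for the radioactive decay model of \cite[Section 4.1]{shi}, with either of the two references used there.

\subsection{The Sinkhorn algorithm}
Let $\Lambda=\prod_j\MD_j$ with coordinate maps $Q_j$, and let $\mu=\bigotimes_j\PMDj$. Let $c:\Lambda\to(-\infty,\infty]$ be measurable with $Z=\int e^{-c}\,d\mu\in(0,\infty)$, and put $dP_0=Z^{-1}e^{-c}\,d\mu$. Then \eqref{eq: ipfp} is the multi-marginal Sinkhorn algorithm. By Theorem~\ref{thm: converge}, its iterates converge to the optimal coupling as soon as one coupling has finite divergence from $P_0$. If $c\in L^1(\mu)$, then $\mu$ is such a coupling, since $\Dkl(\mu\Vert P_0)=\ln Z+\int c\,d\mu$.

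\section{Conclusions and future directions}\label{sec: con}

IPFP under finitely many pushforward constraints converges whenever the I-projection exists. The proof is qualitative. It gives no rate, and it says nothing about convergence of the individual potentials $\sum_{i\le n}\ln w_{i,j}$, which is studied under assumptions on the cost in \cite{dimarino,nutz,brannan}. The proof also uses the pushforward structure, through \eqref{eq: moments}. We have not settled whether it can be adapted to cyclic I-projections onto arbitrary linear families.

\section{Proofs}\label{sec: proofs}

\subsection{Proof of Lemma~\ref{lem: py}}\label{proof: py}

\begin{proof}
Fix $\barP\in\MC$ with $\Dkl(\barP\Vert P_0)<\infty$. We use induction over the steps. Suppose that $P_{i,j-1}$ is defined and $\Dkl(\barP\Vert P_{i,j-1})<\infty$, and put $\nu=\Qjp P_{i,j-1}$. Then $\PMDj=\Qjp\barP\ll\nu$, so $w=w_{i,j}$ exists and is positive $\PMDj$-a.e. By change of variables, $\Qjp P_{i,j}=w\nu=\PMDj$, so $P_{i,j}\in\MC_j$. Likewise, for every $P\in\MC_j$,
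\[
\int\ell_{i,j}\,dP=\int\ln w\,d\PMDj,\qquad
\int e^{-\ell_{i,j}}\,dP=\int\frac{1}{w}\,d\PMDj=\nu(w>0)\le1 .
\]
The second relation shows that the negative part of $\ell_{i,j}$ is $P$-integrable, so the first integral is defined. It does not depend on $P$, and it equals $d_{i,j}$ when $P=P_{i,j}$. This proves \eqref{eq: moments}.

Since $w(Q_j)>0$ $\barP$-a.e., we have $\barP\ll P_{i,j}$ and
\[
\ln\frac{d\barP}{dP_{i,j-1}}=\ln\frac{d\barP}{dP_{i,j}}+\ell_{i,j}\qquad\barP\text{-a.e.}
\]
Both terms on the right have $\barP$-integrable negative parts, so we may integrate and obtain
\[
\Dkl(\barP\Vert P_{i,j-1})=\Dkl(\barP\Vert P_{i,j})+d_{i,j}.
\]
Both summands are therefore finite. So $\ell_{i,j}$ is integrable under every $P\in\MC_j$, and the induction continues. Adding these identities gives \eqref{eq: py}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem: key}}\label{proof: key}

\begin{proof}
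At each point, $V_n$ equals one of $W_{n,1},\dots,W_{n,t}$, so
\[
0\le\sqrt{W_{n,j}}-\sqrt{V_n}\le\sum_{k=1}^t\bigl|\sqrt{W_{n,k}}-\sqrt{W_{n,k-1}}\bigr| .
\]
By \eqref{eq: hellinger}, the right side has $L^2$ norm at most $\sum_k\sqrt{d_{n,k}}\le\sqrt{t\delta_n}$. This is \eqref{eq: close}.

Next, for $0\le a\le b$ and $x\in\mathbb R$,
\begin{equation}\label{eq: scalar}
a^2x\le b^2(2x+e^{-x}-1)+2(b-a)^2 .
\end{equation}
Indeed, with $x^-=\max(-x,0)$,
\[
(a^2-b^2)x\le2b(b-a)x^-\le\tfrac12b^2(x^-)^2+2(b-a)^2,
\]
and $\tfrac12(x^-)^2\le e^{-x}-1+x$.

Let $i\le n$. On the set $\{W_{n,j}>0\}$, which contains $\{V_n>0\}$, the function $\ell_{i,j}$ is finite. Apply \eqref{eq: scalar} there with $a=\sqrt{V_n}$, $b=\sqrt{W_{n,j}}$ and $x=\ell_{i,j}$, and integrate. Because $P_{n,j}\in\MC_j$, \eqref{eq: moments} and \eqref{eq: close} give
\begin{equation}\label{eq: term}
\int V_n\,\ell_{i,j}\,dP_0\le\int(2\ell_{i,j}+e^{-\ell_{i,j}}-1)\,dP_{n,j}+2t\delta_n\le2d_{i,j}+2t\delta_n .
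\end{equation}
The integrand on the left is integrable, since $V_n\le W_{n,j}$.

Finally, $V_n\le W_n=W_m\exp\bigl(\sum_{i=m+1}^n\sum_{j=1}^t\ell_{i,j}\bigr)$, so
\[
\phi(V_n,W_m)\le\sum_{i=m+1}^n\sum_{j=1}^tV_n\,\ell_{i,j}+W_m-V_n .
\]
By \eqref{eq: term}, the double sum has integral at most $2\tau_m+2t^2n\delta_n$. By \eqref{eq: tv} and \eqref{eq: close}, the remaining terms have integral $1-\int V_n\,dP_0=\Vert W_n-V_n\Vert_1\le2\sqrt{t\delta_n}$. This is \eqref{eq: key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: converge}}\label{proof: converge}

\begin{proof}
Since $\sum_n\delta_n<\infty$, we have $\tau_m\to0$. Since $\sum_n1/n=\infty$, there are also indices $n_k\to\infty$ with $n_k\delta_{n_k}\to0$. By \eqref{eq: key},
\begin{equation}\label{eq: limsup}
\limsup_{k\to\infty}\int\phi(V_{n_k},W_m)\,dP_0\le2\tau_m\qquad\text{for every }m\ge0 .
\end{equation}
By \eqref{eq: phi} and the triangle inequality through $\sqrt{V_{n_k}}$,
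\[
\Vert\sqrt{W_m}-\sqrt{W_{m'}}\Vert_2\le\sqrt{2\tau_m}+\sqrt{2\tau_{m'}} .
\]
Hence $\sqrt{W_m}$ converges in $L^2$ to $\sqrt{\hat W}$, where $\hat W$ is the density of a probability measure $\hatP$. By \eqref{eq: close}, $\sqrt{V_n}$ and each $\sqrt{W_{n,j}}$ have the same limit. So $\Vert P_{n,j}-\hatP\Vert_{TV}\to0$ for every $j$, by \eqref{eq: tv}. As $P_{n,j}\in\MC_j$ for all $n$, it follows that $\hatP\in\MC$.

Pass to a further subsequence along which $V_{n_k}\to\hat W$ $P_0$-a.e. Fatou's lemma and \eqref{eq: limsup} give
\[
\Dkl(\hatP\Vert P_m)\le2\tau_m\qquad\text{for every }m\ge0 .
\]
The case $m=0$ shows that \eqref{eq: py} applies to $\hatP$. That identity makes $\Dkl(\hatP\Vert P_{n,j})$ nonincreasing along the iteration, so $\Dkl(\hatP\Vert P_{n,j})\le2\tau_{n-1}\to0$.

It remains to identify $\hatP$. For any $\barP\in\MC$ with $\Dkl(\barP\Vert P_0)<\infty$, letting $n\to\infty$ in \eqref{eq: py} gives
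\[
\Dkl(\barP\Vert P_0)=\tau_0+\lim_{n\to\infty}\Dkl(\barP\Vert P_n).
\]
The limit on the right is nonnegative, and it is zero for $\barP=\hatP$. If it is zero for $\barP$, then $P_n\to\barP$ in total variation by \eqref{eq: hellinger} and \eqref{eq: tv}, so $\barP=\hatP$. Thus $\hatP$ is the unique I-projection $P^*$.
\end{proof}

\end{document}
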